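\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Multidimensional Approximate Consensus with Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-split dynamic networks, the MidExtremes algorithm of F\"ugger and Nowak
reaches approximate consensus in a time that depends neither on the number~$n$
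of agents nor on the dimension~$d$. Each of its messages is a whole vector. We
ask what happens if a vector does not fit into a message. The agents share a
coordinate system, start in the unit ball of~$\IR^d$, and must decide
within~$\eps$ of each other and of the convex hull of the inputs, in a time
bounded independently of~$n$.

We show that deterministic algorithms can do so for every $\eps>0$ if and only
if the message alphabet has at least $d+1$ letters. With $2\leq q\leq d$
letters and arbitrarily close agreement, the infimum of the achievable distances
to the convex hull is exactly $\sqrt{(d+1-q)/(qd)}$. There is a second threshold
at $d\log_2(1/\eps)\pm O(d)$ bits per message. Above it, $O(\log(2/\eps))$
rounds suffice. Below it, for fixed~$\eps$, exponentially many rounds in~$d$ are
necessary. Shared coins remove both obstacles if the adversary is oblivious:
one-bit messages then suffice, with probability $9/10$, in a time polynomial
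in~$d$ and nearly linear in $\log(1/\eps)$.
\end{abstract}

\section{Introduction}

In multidimensional approximate consensus, each of~$n$ agents holds a vector
in~$\IR^d$, and the agents have to decide on nearby points of the convex hull of
these vectors. Mendes et al.~\cite{MHVG15} solved the problem for Byzantine
message passing systems. For dynamic networks, Charron-Bost et
al.~\cite{CBFN15} identified the central role of \emph{non-split} communication
graphs, in which any two agents hear from a common agent. Scalar values can be
brought together by a factor of~$1/2$ per round in such networks~\cite{CBFN16}.

F\"ugger and Nowak~\cite{FN18} showed that the dimension need not slow the
agents down. Their MidExtremes algorithm contracts the diameter by $\sqrt{7/8}$
in every non-split round, whatever $d$ and~$n$ are. Using smallest enclosing
balls, Melnyk~\cite{Mel26} recently obtained the rate $1/\sqrt2$ for
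fault-tolerant all-to-all communication, and Aab et al.~\cite{AMS26} obtained
$\sqrt{2d/(3d+1)}$ for non-split networks.

All of these multidimensional algorithms still depend on~$d$ through the size of
their messages. Over a stable link, this is easily traded for time: one cuts the
vector into packets and sends them in consecutive rounds. A non-split network,
however, may never offer the same link twice. An agent can then collect the
first packet of one vector, the second packet of another, and so on, without
ever learning a vector other than its own. Agreeing on each coordinate
separately is no remedy, since the result may be far from the convex hull. This
leads to our question: \emph{can consensus on vectors be cut into packets, at a
cost that is independent of the number of agents?}

Earlier work on short messages points towards a positive answer. Scalar
consensus in dynamic networks tolerates quantization~\cite{CBFN16}.
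Delporte et al.~\cite{DFFRT23} showed that, for each fixed~$n$, one bit per
round is enough to solve every wait-free solvable task in the iterated shared
memory model. The total number of bits has been studied for convex
agreement~\cite{DGP26} and for two-party problems on convex
hulls~\cite{KLMY19,BKMS19}, where the same parties can talk repeatedly. We are
not aware of earlier results on the question above.

\subsection{Contribution}

We show that the answer is no for deterministic algorithms and yes with shared
coins. Throughout, the inputs lie in the unit ball, the agents share a
coordinate system, and decisions may lie slightly outside the convex hull.
Section~\ref{sec:problem} explains why this tolerance is needed.

Our first result is that deterministic algorithms reach every precision in a
time independent of~$n$ if and only if they have at least $d+1$ distinct
messages. We also determine the exact loss of validity for smaller alphabets
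(Theorem~\ref{thm:alphabet}). The number $d+1$ is the Helly number of~$\IR^d$.
It is known to govern resilience to Byzantine faults~\cite{MHVG15,NR19}. Here it
appears without any faulty agent.

Our second result is that deterministic algorithms are fast in high dimension
only if a message is long enough to describe a vector to the required precision.
For fixed~$\eps$, the time drops from exponential in~$d$ to constant within a
window of $11d$ bits (Theorem~\ref{thm:bits}).

Finally, we consider shared coins and an oblivious adversary. We reduce
consensus on vectors to scalar consensus on random projections, and obtain
convex validity from the mere monotonicity of the scalar algorithm. The
resulting trade-off between time and message length is optimal up to a
$\log^2$ factor in the range given in Table~\ref{tab:sum}
(Theorem~\ref{thm:project}). A rescaling scheme built on this reduction restores
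a nearly logarithmic dependence on $1/\eps$, even with one-bit messages
(Theorem~\ref{thm:onebit}).

\begin{table}[ht]
\centering\small
{\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
 & messages ($q$ letters or $b$ bits) & rounds, worst case over $n$\\
\hline
deterministic & $q<(d+1)/(1+4\eps^2d)$ & unbounded\\
 & $q>(d+1)/(1+\eps^2d)$ & bounded\\
 & $\log_2(4/\eps^2)\leq b\leq d\log_2(1/\eps)-2d$ & $2^{\Theta(d)}$\,\textsuperscript{*}\\
 & $b\geq d\log_2(1/\eps)+9d$ & $O(\log(2/\eps))$\\
\hline
shared coins & $b=1$ & $O(d^6J\log^2J)$ with $J=O(d\log(2/\eps))$\\
 & $2\lceil\log_2(6d/\eps)\rceil+2\leq b\leq\eps^2d/4$ & $d/(b\eps^2)$, up to a factor $O(\log^2(d/\eps))$\,\textsuperscript{*}\\
\hline
\end{tabular}}
\caption{Time to reach agreement and validity up to~$\eps$. Entries marked
with~\textsuperscript{*} assume a fixed $\eps\leq1/24$ and large~$d$.}
\label{tab:sum}
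\end{table}

\section{Model and Problem}

We write $B$ for the closed Euclidean unit ball of~$\IR^d$. Agent~$i$ has an
input $x_i\in B$, and $K=\conv\{x_1,\dots,x_n\}$.

\subsection{Dynamic Network Model}

Communication proceeds in rounds, as in~\cite{FN18}. In round~$t$, every agent
broadcasts one message, which reaches its out-neighbors in a directed
graph~$G_t$ with self-loops. The graph is \emph{non-split} if any two agents
have a common in-neighbor. The adversary may pick any sequence of non-split
graphs as the communication pattern.

A message is a letter from an alphabet of size $q\geq2$. We speak of $b$-bit
messages if $q=2^b$. Agents know the round number and use the same coordinates.
Local computation is unrestricted.

Our algorithms are anonymous, do not know~$n$, and use only the \emph{set} of
letters received in a round. Our lower bounds hold even if the agents have
identifiers, know~$n$, and are told the sender of each letter.

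\subsection{Problem Formulation}\label{sec:problem}

Let $\eps,\eta\in(0,1]$. An algorithm solves \emph{$(\eps,\eta)$-consensus} if
each agent~$i$ decides on a vector~$y_i$ such that:
\begin{itemize}
\item \emph{$\eps$-Agreement.} $\norm{y_i-y_j}\leq\eps$ for all $i$ and $j$.
\item \emph{$\eta$-Validity.} Every $y_i$ has distance at most $\eta$ from $K$.
\end{itemize}
We abbreviate $(\eps,\eps)$-consensus to \emph{$\eps$-consensus}.

A deterministic algorithm with a finite alphabet cannot achieve $\eta=0$ if
$d\geq2$ and $\eps<1$. Indeed, take two agents whose inputs are a unit
vector~$x$ and~$0$, and let the first one hear only itself. It must decide~$x$,
so the second one must decide a positive multiple of~$x$. But the second agent
has only countably many possible views.

An algorithm with \emph{shared coins} has access to a common sequence of
independent uniform random reals. The adversary is then \emph{oblivious}: the
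inputs and the pattern are fixed before the coins are drawn. We require
agreement and validity to hold together with probability at least $9/10$.

\subsection{Performance Metrics}

An algorithm \emph{takes $T$ rounds} if all agents decide by round~$T$ in every
execution. We are interested in bounds on~$T$ that hold for all~$n$.

\section{Algorithms}

We now describe the algorithms. Each is followed by its guarantee and, where we
have one, by a lower bound for all algorithms of its kind. The proofs are in
Section~\ref{sec:bounds}.

\subsection{Two Subroutines}

The first subroutine solves scalar consensus with one-bit messages. That few
bits suffice for this purpose is a familiar idea; see~\cite{DFFRT23} and the
references there. We need a version that is monotone in its inputs.

A \emph{cut} along the grid $a+h\IZ$ is the following round. Agent~$i$
broadcasts the parity of $\lfloor(v_i-a)/h\rfloor$, where $v_i\in\IR$ is its
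value. If it receives both parities, it replaces $v_i$ by the nearest grid
point. The subroutine Bisect$(\tau,L)$ starts from values of diameter at
most~$2$ and has stages $\ell=0,\dots,L-1$. Stage~$\ell$ consists of the eight
cuts along the grids $\tau+2^{-\ell}(k+8\IZ)$ for $k=0,\dots,7$.

In the second subroutine, Spread, every agent starts with a letter in
$\{1,\dots,q\}$. For $q-1$ rounds, it broadcasts its letter and replaces it by
the smallest one received. It \emph{records} all letters that it receives.

\subsection{Small Alphabets}

Define
\[
r=r(q,d)=\sqrt{\frac{\max\{d+1-q,\,0\}}{qd}}\enspace.
\]
Given $\eta>r$, let $\gamma=(\eta-r)/4$ and fix a $\gamma$-net~$\Theta$ of the
unit sphere with at most $(3/\gamma)^d$ points. Let $\F$ be the set of affine
functions $f(x)=\ip{\theta}{x}-c$ with $\theta\in\Theta$ and
$c\in\gamma\IZ\cap[-2,2]$. Thus $|\F|\leq(5/\gamma)^{d+1}$. A \emph{cover} is a
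tuple $(f_1,\dots,f_q)\in\F^q$ such that $\max_a f_a(x)>0$ for all $x\in B$.

The algorithm HalfspaceCover (Algorithm~\ref{alg:cover}) never tries to transmit
an input. The agents instead collect halfspaces that contain some input, and
approximately agree on this collection. They then choose a point that does not
lie deep inside any other halfspace.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $F_i\gets\emptyset$
\FOR{each cover $(f_1,\dots,f_q)$, in a fixed order}
\STATE run Spread, starting with the least $a$ such that $f_a(x_i)>0$
\STATE add $f_a$ to $F_i$ for every recorded letter $a$
\ENDFOR
\FOR{each $f\in\F$, in a fixed order}
\STATE run Bisect$\big(0,\lceil\log_2(6/(\gamma\eps^2))\rceil\big)$, starting with $0$ if $f\in F_i$ and with $1$ otherwise
\STATE $w_i(f)\gets$ the resulting value
\ENDFOR
\STATE decide the minimizer $y_i\in B$ of $\Phi_i(y)=\gamma\norm{y}^2+\max_{f\in\F}w_i(f)f(y)$
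\end{algorithmic}
\caption{HalfspaceCover for agent $i$}
\label{alg:cover}
\end{algorithm}

\begin{thm}\label{thm:alphabet}
Consider non-split networks with an alphabet of $q\geq2$ letters.
\begin{enumerate}
\item[(a)] If $\eta>r(q,d)$, then HalfspaceCover solves $(\eps,\eta)$-consensus
for all~$n$ in $O\big(q(5/\gamma)^{q(d+1)}\log(2/\eps)\big)$ rounds.
\item[(b)] If $\eps+\eta<r(q,d)$, then every deterministic algorithm for
$(\eps,\eta)$-consensus among $n\geq3$ agents needs at least $n-1$ rounds.
\end{enumerate}
In particular, $\eps$-consensus is deterministically solvable for every
$\eps>0$ in a time independent of~$n$ if and only if $q\geq d+1$.
\end{thm}

Since $r\leq1/\sqrt q$, an alphabet of $\lceil4/\eps^2\rceil$ letters suffices
for $\eps$-consensus in every dimension. For fixed~$\eps$, the number of rounds
is then $2^{O(d)}$.

\subsection{Long Messages}

The exponential time above cannot be avoided until the messages are long enough
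to run MidExtremes itself. In MidExtremes, an agent moves to the midpoint of a
farthest pair of received vectors.

To quantize it, we send the color of a nearby net point, a device that Davies et
al.~\cite{DGMAA21} use for mean estimation. Let $\Delta_t=2\cdot0.96^t$ and
$s_t=\eps\Delta_t/100$. Fix a maximal $s_t$-separated set $N_t\subseteq\IR^d$.
Color it greedily so that distinct points at distance at most $2.04\Delta_t$
have different colors. In round $t+1$ of RoundedMidExtremes, agent~$i$ rounds
its vector, initially~$x_i$, to a nearest point $z_i\in N_t$ and broadcasts the
color of~$z_i$. It decodes each received color as the point of that color within
distance $1.02\Delta_t$ of~$z_i$, and applies MidExtremes to the decoded points.
It decides after the first round~$t$ with $\Delta_t\leq\eps$.

\begin{thm}\label{thm:bits}
Consider non-split networks with $b$-bit messages.
\begin{enumerate}
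\item[(a)] If $b\geq d\log_2(1/\eps)+9d$, then RoundedMidExtremes solves
$\eps$-consensus for all~$n$ in $\lceil\log_{25/24}(2/\eps)\rceil$ rounds.
\item[(b)] If $b\leq d\log_2(1/\eps)-2d$ and $d,n\geq3$, then every
deterministic algorithm for $\eps$-consensus needs at least
$\min\big\{n-1,\ \frac12e^{2(d-2)\eps^2}\big\}$ rounds.
\end{enumerate}
\end{thm}

\subsection{Shared Coins}

The algorithm Project (Algorithm~\ref{alg:project}) runs a scalar algorithm on
random projections of the inputs. Different projections may be handled in
different rounds, and hence be influenced by entirely different agents.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE draw shared independent uniform unit vectors $\theta_1,\dots,\theta_N$
\STATE for each $s$, run a scalar algorithm from $\ip{\theta_s}{x_i}$, and call its result $v_{i,s}$
\STATE $y_i\gets\frac dN\sum_{s=1}^N v_{i,s}\,\theta_s$
\end{algorithmic}
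\caption{Project for agent $i$}
\label{alg:project}
\end{algorithm}

For the next theorem, let $N=\lceil80d/\eps^2\rceil$ and
$L=\lceil\log_2(6d/\eps)\rceil$. The scalar algorithm rounds its input towards
zero to a multiple of $2^{-L}$ and runs $L$ rounds of MidPoint~\cite{CBFN16}, in
which an agent moves to the average of the least and the greatest received
value. All values are multiples of $2^{-2L}$ in $[-1,1]$, so
$\lfloor b/(2L+2)\rfloor$ instances can be run in parallel.

\begin{thm}\label{thm:project}
Consider non-split networks with $b$-bit messages, shared coins, and an
oblivious adversary.
\begin{enumerate}
\item[(a)] If $b\geq2L+2$, then Project solves $\eps$-consensus for all~$n$ in
$O\big(L+dL^2/(b\eps^2)\big)$ rounds.
\item[(b)] If $\eps\leq1/24$, $b\leq\eps^2d/4$, and $n\geq3$, then every
algorithm for $\eps$-consensus needs at least
$\min\big\{n-1,\ \frac1{10}e^{\eps^2d/4},\ c\,d/(b\eps^2)\big\}$ rounds, where
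$c>0$ is an absolute constant.
\end{enumerate}
\end{thm}

The variant OneBitProject has a precision~$\eps$ and a failure probability
$\beta\in(0,1/2]$ as parameters. It uses
\[
N=\big\lceil128(d/\eps)^2\ln(2/\beta)\big\rceil
\quad\text{and}\quad
L=\big\lceil\log_2\big(8d^3/(\eps\beta)\big)\big\rceil\enspace.
\]
Its $s$-th scalar instance is Bisect$(\tau_s,L)$, with shared independent
offsets $\tau_s$ uniform in $[0,8)$. At the end, every agent rounds~$y_i$ to the
nearest point of a shared, uniformly shifted cubic grid of spacing
$\eps/\sqrt d$.

Both variants take a time polynomial in $1/\eps$. The algorithm GrowEllipsoid
(Algorithm~\ref{alg:grow}) avoids this by calling OneBitProject only at
precision $\Theta(1/d)$ and changing coordinates between the calls. Rescaling of
this kind is known from the perceptron algorithm of Dunagan and
Vempala~\cite{DV08}. In our setting, each call may refer to a different, unknown
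convex combination of the inputs. Set
\[
D=d+1,\qquad \alpha=\frac1{12D},\qquad J=\big\lceil D\log_{3/2}(6/\eps)\big\rceil\enspace.
\]

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $\hat x_i\gets(x_i,1)\in\IR^D$,\quad $p\gets0\in\IR^D$,\quad $W\gets I\in\IR^{D\times D}$
\FOR{$J$ iterations}
\STATE $u_i\gets W^{-1}\hat x_i/\norm{W^{-1}\hat x_i}$
\STATE run OneBitProject on $(u_i,u_iu_i^{\top})/\sqrt2\in\IR^{D+D^2}$, with precision $\alpha/\sqrt2$ and $\beta=1/(10J)$
\STATE $(\tilde u,\tilde M)\gets\sqrt2$ times the result;\quad $\tilde M\gets(\tilde M+\tilde M^{\top})/2$
\STATE $p\gets p+W\tilde u$;\quad $W\gets W\big((1-2\alpha)I+\tilde M\big)$
\ENDFOR
\STATE decide $(p_1,\dots,p_d)/p_D$
\end{algorithmic}
\caption{GrowEllipsoid for agent $i$. If an expression is undefined after a
failed call, an arbitrary unit vector is used in its place.}
\label{alg:grow}
\end{algorithm}

\begin{thm}\label{thm:onebit}
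In non-split networks with one-bit messages, shared coins, and an oblivious
adversary, GrowEllipsoid takes $O(d^6J\log^2J)$ rounds, where
$J=O(d\log(2/\eps))$. With probability at least $9/10$, all agents decide the
same point, and this point is within distance~$\eps$ of~$K$.
\end{thm}

\section{Performance Bounds}\label{sec:bounds}

\subsection{Bounds for the Subroutines}

We call a function of $v\in\IR^n$ \emph{monotone} if it is nondecreasing for the
coordinatewise order.

\begin{lem}\label{lem:bisect}
The results of Bisect$(\tau,L)$ lie between the least and the greatest initial
value and have diameter at most $2^{1-L}$. For a fixed pattern and a
fixed~$\tau$, each agent's result is a monotone function on the set of tuples of
initial values of diameter at most~$2$.
\end{lem}
\begin{proof}
Consider a cut along $a+h\IZ$ applied to values of diameter less than $h/2$. The
values occupy one or two adjacent cells $[a+kh,a+(k+1)h)$. If there is one cell,
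nothing changes. If there are two, their common endpoint~$p$ is the nearest grid
point for all agents and lies in the range of the values. Hence the range does
not grow. Afterwards we cannot have $v_i<p<v_j$: agent~$i$ would have heard only
from the left cell and agent~$j$ only from the right one, although they have a
common in-neighbor. So no grid point lies strictly between two values, and this
remains true as the range shrinks.

Suppose stage~$\ell$ starts with diameter at most $2^{1-\ell}$. Its cuts have
$h=8\cdot2^{-\ell}$, so the above applies to them. After the stage, no point of
$\tau+2^{-\ell}\IZ$ lies strictly between two values, and the diameter is at
most $2^{-\ell}$.

It remains to show that one cut is monotone. Let $\sigma$ be the sum of the
least and the greatest cell index among the in-neighbors of agent~$i$. It is
monotone in the values. If $\sigma=2k$, then agent~$i$ keeps its value, which
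lies in $[a+kh,a+(k+1)h)$. If $\sigma=2k+1$, then it moves to $a+(k+1)h$. Thus
raising the values cannot lower the result, whether $\sigma$ grows or stays the
same.
\end{proof}

\begin{lem}\label{lem:spread}
In Spread, every recorded letter is the initial letter of some agent, and some
letter is recorded by all agents.
\end{lem}
\begin{proof}
The first claim is immediate. Let $m_t$ be the greatest letter held after
round~$t$, so that $m_t\leq m_{t-1}$. If $m_t=m_{t-1}$, then some agent received
only the letter~$m_t$ in round~$t$. Every agent shares an in-neighbor with it
and therefore records~$m_t$. If this happens in none of the $q-1$ rounds, then
$m_{q-1}=1$, and all agents have recorded~$1$.
\end{proof}

\subsection{Bounds for HalfspaceCover}

We use the following theorem of Adiprasito et al.~\cite[Theorem~5.1]{ABMT20}. If
any $k$ of $m$ convex sets in~$\IR^d$ have a common point in~$B$, then some point
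is within distance $\sqrt{(m-k)/(k(m-1))}$ of all $m$ sets.

\begin{lem}\label{lem:helly}
Consider a finite family of closed convex subsets of~$B$, any $q$ or fewer of
which intersect. Then some $z\in B$ is within distance $r(q,d)$ of all of them.
\end{lem}
\begin{proof}
For $q\geq d+1$, this is Helly's theorem. Otherwise, the quoted theorem with
$m=d+1$ and $k=q$ shows that the closed $r$-neighborhoods of any $d+1$ members,
repetitions allowed, intersect. By Helly's theorem, all these neighborhoods have
a common point. Projecting it onto~$B$ does not increase its distance to any
subset of~$B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alphabet}(a)]
Call $f\in\F$ \emph{witnessed} if $f(x_j)>0$ for some agent~$j$, and let
$F=\bigcap_iF_i$. By Lemma~\ref{lem:spread}, all members of each $F_i$ are
witnessed, and every cover has a member in~$F$. Hence no $q$-tuple from
$\F\setminus F$ is a cover. In other words, any $q$ or fewer of the sets
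$\{x\in B: f(x)\leq0\}$ with $f\notin F$ intersect. Since each~$f$ is
$1$-Lipschitz, Lemma~\ref{lem:helly} gives a point $z\in B$ with $f(z)\leq r$ for
all $f\notin F$.

By Lemma~\ref{lem:bisect}, we have $w_i(f)\in[0,1]$, with $w_i(f)=0$ if $f\in F$
and $w_i(f)=1$ if $f$ is not witnessed. Therefore every unwitnessed~$f$
satisfies
\begin{equation}\label{eq:depth}
f(y_i)\leq\Phi_i(y_i)\leq\Phi_i(z)\leq\gamma+r\enspace.
\end{equation}

For validity, suppose that $y_i$ has distance $\rho>0$ from~$K$. There is a unit
vector~$u$ with $\ip{u}{y_i-x}\geq\rho$ for all $x\in K$. Pick $\theta\in\Theta$
within distance~$\gamma$ of~$u$, so that $\ip{\theta}{y_i-x}\geq\rho-2\gamma$
for all $x\in K$. Let $c$ be the least multiple of~$\gamma$ that is at least
$\max_{x\in K}\ip{\theta}{x}$. Then $f=\ip{\theta}{\cdot}-c$ is an unwitnessed
member of~$\F$ with $f(y_i)\geq\rho-3\gamma$. Now~\eqref{eq:depth} gives
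$\rho\leq r+4\gamma=\eta$.

For agreement, note that $|w_i(f)-w_j(f)|\leq\gamma\eps^2/3$ and $|f|\leq3$
on~$B$. Thus $|\Phi_i-\Phi_j|\leq\gamma\eps^2$ on~$B$. Since
$\Phi_i-\gamma\norm{\cdot}^2$ is convex and $y_i$ minimizes $\Phi_i$ over~$B$,
\[
\Phi_i(y_j)-\Phi_i(y_i)\geq\gamma\norm{y_i-y_j}^2\enspace.
\]
Adding the same inequality with $i$ and~$j$ exchanged yields
$2\gamma\norm{y_i-y_j}^2\leq2\gamma\eps^2$.

The algorithm takes at most
$q|\F|^q+8|\F|\lceil\log_2(6/(\gamma\eps^2))\rceil$ rounds, which is within the
stated bound.
\end{proof}

\subsection{Bounds for RoundedMidExtremes}

\begin{proof}[Proof of Theorem~\ref{thm:bits}(a)]
Comparing volumes shows that a ball of radius $2.04\Delta_t$ contains at most
$(1+408/\eps)^d\leq2^b$ points of~$N_t$. So $2^b$ colors suffice.

Suppose the vectors have diameter at most~$\Delta_t$ after round~$t$, as they do
for $t=0$. Rounding moves each of them by at most~$s_t$, so the points~$z_i$ have
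diameter at most $1.02\Delta_t$. A ball of that radius contains at most one
point of each color. Hence all messages are decoded correctly. A non-split round
of MidExtremes multiplies the diameter by at most
$\sqrt{7/8}$~\cite[Theorem~1]{FN18}, and $1.02\sqrt{7/8}<0.96$. The new diameter
is thus at most $\Delta_{t+1}$, which proves agreement.

Taking midpoints does not increase the greatest distance to~$K$. That distance
therefore stays below $\sum_{t\geq0}s_t=\eps/2$.
\end{proof}

\subsection{Bounds for Project}

The next lemma is the reason why Project is valid. For $m=\max$, the point it
describes is the classical Steiner point of~$K$~\cite{Sch14}. The observation
here is that the maximum can be replaced by the outcome of a monotone scalar
algorithm, which need not be a convex function of the inputs.

\begin{lem}\label{lem:steiner}
Let $m$ be a monotone real function on the tuples $v\in\IR^n$ of diameter at
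most~$2$, such that $m(v+c\mathbf 1)=m(v)+c$ for all $c\in\IR$. Then
$M(z)=m\big(\ip{z}{x_1},\dots,\ip{z}{x_n}\big)$ is $1$-Lipschitz on~$B$, and for
a uniform unit vector~$\theta$,
\[
d\cdot\IE\big[M(\theta)\,\theta\big]\in K\enspace.
\]
\end{lem}
\begin{proof}
From $v\leq v'+\max_i(v_i-v_i')\mathbf 1$ we get
$m(v)-m(v')\leq\max_i(v_i-v_i')$. Hence
\[
M(z)-M(z')\leq\max_{x\in K}\ip{z-z'}{x}\leq\norm{z-z'}\enspace.
\]
So $M$ is $1$-Lipschitz and differentiable almost everywhere. Wherever it is
differentiable, $\ip{\nabla M(z)}{u}\leq\max_{x\in K}\ip{u}{x}$ for all~$u$,
which means that $\nabla M(z)\in K$. The area of the unit sphere is $d\vol(B)$,
so the divergence theorem gives
\[
d\cdot\IE\big[M(\theta)\,\theta\big]=\frac1{\vol(B)}\int_B\nabla M(z)\,dz\in K\enspace.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:project}(a)]
Fix the inputs and the pattern. Let $m_s(v)$ be the result of agent~$1$ when
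MidPoint is run from~$v$, without rounding, in the $L$ rounds assigned to
instance~$s$. This function satisfies the hypotheses of Lemma~\ref{lem:steiner}.
Let $M_s$ be the associated function on~$B$, and set
$Y=\frac dN\sum_sM_s(\theta_s)\theta_s$. The summands are independent, and
$\IE Y\in K$.

The function $M_s$ is odd, so it has mean zero on the sphere. For $d\geq2$, the
Poincar\'e inequality bounds the variance of a $1$-Lipschitz function on the
unit sphere of~$\IR^d$ by $1/(d-1)$; see~\cite{Led01}. Thus
$d^2\,\IE M_s(\theta_s)^2\leq2d$, and this is trivially true for $d=1$. It
follows that $\IE\norm{Y-\IE Y}^2\leq2d/N\leq\eps^2/40$. By Markov's inequality,
$Y$ is within $\eps/2$ of~$K$ with probability at least $9/10$.

Rounding the initial values changes $m_s$ by at most $2^{-L}$. MidPoint halves
the diameter in each non-split round~\cite{CBFN16}, so the results of all agents
are within $2^{1-L}$ of that of agent~$1$. Hence
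$\norm{y_i-Y}\leq3d\,2^{-L}\leq\eps/2$ for all~$i$, which gives agreement and
validity. The number of rounds is
$L\big\lceil N/\lfloor b/(2L+2)\rfloor\big\rceil$.
\end{proof}

\begin{lem}\label{lem:onebit}
OneBitProject takes $O\big((d/\eps)^2\log(1/\beta)\log(d/(\eps\beta))\big)$
rounds. With probability at least $1-\beta$, all agents obtain the same point,
and this point is within distance~$\eps$ of~$K$.
\end{lem}
\begin{proof}
The number of rounds is $8LN$. Fix the inputs and the pattern, and let
$m_s(v,\tau)$ be the result of agent~$1$ in instance~$s$ for initial values~$v$
and offset~$\tau$. It is monotone in~$v$ by Lemma~\ref{lem:bisect}, has
period~$8$ in~$\tau$, and satisfies
$m_s(v+c\mathbf 1,\tau+c)=m_s(v,\tau)+c$. Its average over $\tau\in[0,8)$
therefore satisfies the hypotheses of Lemma~\ref{lem:steiner}. Writing $y_i$ for
the vectors before the final rounding, we obtain $\IE y_1\in K$.

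The vector $y_1$ is the average of $N$ independent vectors of norm at most~$d$.
So $\IE\norm{y_1-\IE y_1}\leq d/\sqrt N\leq\eps/8$. By the bounded differences
inequality, $\norm{y_1-\IE y_1}>\eps/4$ has probability at most
$\exp(-N\eps^2/(128d^2))\leq\beta/2$. The final rounding moves $y_1$ by at most
$\eps/2$.

All $y_i$ are within $\kappa=d\,2^{1-L}$ of~$y_1$. They are rounded to the same
point unless a coordinate of~$y_1$ is within~$\kappa$ of a rounding boundary.
This has probability at most $2\kappa d^{3/2}/\eps\leq\beta/2$.
\end{proof}

\subsection{Bounds for GrowEllipsoid}

The pair $(p,W)$ describes an ellipsoid that stays within distance~$1$ of the
cone over~$K$. We show that its volume grows exponentially. This forces its
center far out along the cone, where an error of~$1$ is negligible.

\begin{proof}[Proof of Theorem~\ref{thm:onebit}]
Each call of OneBitProject has dimension $O(d^2)$ and precision $\Theta(1/d)$, so
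it takes $O(d^6\log^2J)$ rounds. Its inputs are unit vectors determined by
earlier coins, and it uses fresh coins. By Lemma~\ref{lem:onebit}, all $J$ calls
succeed with probability at least $9/10$. Assume that they do. Then all agents
hold the same $p$ and~$W$ throughout.

Let $C=\{(\lambda x,\lambda): x\in K,\ \lambda\geq0\}$ be the convex cone spanned
by the~$\hat x_i$, and let $B'$ be the unit ball of~$\IR^D$. We claim that after
$j$ iterations
\begin{equation}\label{eq:ellipsoid}
p+WB'\subseteq C+B'\qquad\text{and}\qquad\det W\geq(3/2)^j\enspace.
\end{equation}
This holds for $j=0$. Consider an iteration that turns $(p,W)$ into $(p',W')$.
There are convex weights $\lambda_i$ such that $\bar u=\sum_i\lambda_iu_i$ and
$M=\sum_i\lambda_iu_iu_i^{\top}$ satisfy $\norm{\tilde u-\bar u}\leq\alpha$ and
$\norm{\tilde M-M}\leq\alpha$ in operator norm. For $v\in B'$, write
\[
p'+W'v=p+W\Big[(1-2\alpha)v+(\tilde u-\bar u)+(\tilde M-M)v\Big]
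+\sum_i\lambda_i\big(1+\ip{u_i}{v}\big)Wu_i\enspace.
\]
The vector in brackets lies in~$B'$. The last sum lies in~$C$, because its
coefficients are nonnegative and $Wu_i$ is a positive multiple of~$\hat x_i$.
This proves the inclusion. Further,
\[
(1-2\alpha)I+\tilde M\succeq(1-3\alpha)I+M\succeq(1-3\alpha)(I+M)\enspace,
\]
and $M$ is positive semidefinite with trace~$1$. The determinant is hence
multiplied by at least $(1-3\alpha D)(1+\tr M)=3/2$, which
proves~\eqref{eq:ellipsoid}.

After $J$ iterations, some unit vector~$v$ has
$\norm{Wv}\geq(\det W)^{1/D}\geq6/\eps$. By~\eqref{eq:ellipsoid}, there are
$c_+,c_-\in C$ within distance~$1$ of $p+Wv$ and $p-Wv$, respectively. Write
their midpoint as $(\lambda x,\lambda)$ with $x\in K$. The norm of an element
of~$C$ is at most $\sqrt2$ times its last coordinate, so
\[
12/\eps-2\leq\norm{c_+-c_-}\leq2\sqrt2\,\lambda\enspace.
\]
Thus $\lambda\geq3/\eps$. Moreover, $p=(\lambda x+e,\lambda+e')$ with
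$\norm{e},|e'|\leq1$. The distance from the decision to~$x$ is therefore
\[
\frac{\norm{e-e'x}}{\lambda+e'}\leq\frac2{\lambda-1}\leq\eps\enspace.\qedhere
\]
\end{proof}

\subsection{Lower Bounds}

All three lower bounds use a single pattern, in which no agent is heard twice by
the others. In a \emph{one-pass protocol}, players $1,\dots,T$ hold vectors
$x_1,\dots,x_T\in B$ and announce one letter each, in this order. The letter of
player~$t$ depends on $x_t$ and the earlier letters. The output~$y$ depends only
on the \emph{transcript} of all $T$ letters. In a randomized protocol, the
letters and the output may also depend on shared coins.

\begin{lem}\label{lem:onepass}
Suppose an algorithm solves $(\eps,\eta)$-consensus among $n$ agents in $T$
rounds, where $1\leq T\leq n-2$. Then there is a one-pass protocol over the same
alphabet whose output is within $\eps+\eta$ of $\conv\{x_1,\dots,x_T\}$. If the
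algorithm is deterministic, then so is the protocol. Otherwise, the protocol
succeeds on each input with probability at least $4/5$.
\end{lem}
\begin{proof}
In round~$t$, let every agent hear exactly itself and agent~$t$. This graph is
non-split. The letter of agent~$t$ in round~$t$ depends only on~$x_t$, the earlier
transcript, and the coins.

In execution~$E$, agent $T+1$ has input~$0$ and agents $T+2,\dots,n$ have
input~$x_1$. In execution~$E'$, all of agents $T+1,\dots,n$ have input~$x_1$. Let
$y$ be the decision of agent $T+1$ in~$E$. It is determined by the transcript and
the coins. Agent $T+2$ has the same view in both executions and so decides the
same point~$y'$. Agreement in~$E$ gives $\norm{y-y'}\leq\eps$. Validity in~$E'$
puts $y'$ within~$\eta$ of $\conv\{x_1,\dots,x_T\}$. With coins, each of these two
statements fails with probability at most $1/10$.
\end{proof}

In each of the following proofs, we may assume that the algorithm takes at most
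$n-2$ rounds, and we consider the protocol given by Lemma~\ref{lem:onepass}.
(Zero rounds are impossible in all three cases: an agent that hears nobody must
decide within~$\eta$ of its input, and two inputs may be antipodal.)

\subsubsection{Small Alphabets}

The sets in this proof are the extremal example for the theorem of Adiprasito et
al.~\cite{ABMT20}.

\begin{proof}[Proof of Theorem~\ref{thm:alphabet}(b)]
Since $r>0$, we have $q\leq d$. Let $u_0,\dots,u_d$ be unit vectors with
$\ip{u_k}{u_l}=-1/d$ for $k\neq l$, so that $\sum_ku_k=0$. Set
$C_k=\{x\in B:\ip{u_k}{x}\geq r\}$. For a set~$A$ of $q$ indices, the vector
$s=\sum_{k\in A}u_k$ has $\norm{s}^2=q(d+1-q)/d=q^2r^2$ and
$\ip{u_k}{s}=\norm{s}^2/q$ for $k\in A$. Hence $s/\norm{s}\in C_k$ for all
$k\in A$. Any $q$ or fewer of the sets~$C_k$ thus intersect.

We construct a transcript letter by letter. Given $a_1,\dots,a_{t-1}$, we claim
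that there is a letter~$a_t$ such that every~$C_k$ contains an input on which
player~$t$ announces~$a_t$. Otherwise, each letter~$a$ would have an index $k(a)$
such that $a$ is never announced on $C_{k(a)}$. On an input in
$\bigcap_aC_{k(a)}$, the player could then announce no letter at all.

For every~$k$, the resulting transcript arises from inputs that all lie in the
convex set~$C_k$. Its output~$y$ therefore satisfies
$\ip{u_k}{y}\geq r-\eps-\eta>0$ for all~$k$. This contradicts $\sum_ku_k=0$.
\end{proof}

\subsubsection{Messages Shorter than a Vector}

For $S\subseteq B$, let $h_S(\theta)=\sup_{x\in S}\ip{\theta}{x}$, a
$1$-Lipschitz function. We use two classical facts about a uniform unit
vector~$\theta$. By Urysohn's inequality~\cite{Sch14}, if the closure of~$S$ has
volume at least $\rho^d\vol(B)$, then $\IE h_S(\theta)\geq\rho$. By concentration
on the sphere~\cite{Led01}, a $1$-Lipschitz function of~$\theta$ lies
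$\lambda$ or more below its mean with probability at most
$e^{-(d-2)\lambda^2/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:bits}(b)]
Given $a_1,\dots,a_{t-1}$, the letter of player~$t$ partitions~$B$ into at most
$2^b$ sets. Choose $a_t$ such that the closure of its set~$S_t$ has volume at
least $2^{-b}\vol(B)$. Then $\IE h_{S_t}(\theta)\geq2^{-b/d}\geq4\eps$.

All choices of $x_t\in S_t$ lead to the same transcript and thus to the same
output~$y$, which is within $2\eps$ of $\conv\{x_1,\dots,x_T\}$. Optimizing over
these choices gives, for every unit vector~$\theta$,
\[
\ip{\theta}{y}\geq\min_th_{S_t}(\theta)-2\eps\enspace.
\]
Adding the inequalities for $\theta$ and $-\theta$ shows that at least one of the
$2T$ events $h_{S_t}(\pm\theta)\leq2\eps$ occurs. For uniform~$\theta$, each of
them has probability at most $e^{-2(d-2)\eps^2}$. Hence
$2Te^{-2(d-2)\eps^2}\geq1$.
\end{proof}

\subsubsection{Shared Coins}

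A point near the convex hull of a sample need not be near the mean of the
distribution. We first show that it must be if it is computed from short
messages. The second half of the proof is a standard argument for distributed
estimation, following Han et al.~\cite{HOW18}, which we include for
completeness.

\begin{proof}[Proof of Theorem~\ref{thm:project}(b)]
Assume $T\leq e^{\eps^2d/4}/10$, and let $\alpha=12\eps\leq1/2$. Draw $\sigma$
uniformly from $\{\pm1\}^d$. Given~$\sigma$, let $x_t=\xi_t/\sqrt d$, where all
coordinates $\xi_{t,k}\in\{\pm1\}$ are independent with mean $\alpha\sigma_k$.
The conditional mean of~$x_t$ is $\mu=\alpha\sigma/\sqrt d$. Fix the coins such
that the protocol succeeds with probability at least $4/5$ on these inputs.

\emph{The output is close to the mean.} Let $v=(y-\mu)/\norm{y-\mu}$, or a fixed
unit vector if $y=\mu$. If the protocol succeeds, then
\[
\norm{y-\mu}\leq2\eps+\max_t\ip{v}{x_t-\mu}\enspace.
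\]
Given $\sigma$ and the inputs other than~$x_t$, the vector~$v$ is one of at most
$2^b$ fixed unit vectors, one for each letter of player~$t$. By Hoeffding's
inequality and a union bound, $\ip{v}{x_t-\mu}>\eps$ has probability at most
$2^be^{-\eps^2d/2}\leq e^{-\eps^2d/4}$. Summing over~$t$, we obtain
$\norm{y-\mu}\leq3\eps=\alpha/4$ with probability at least $7/10$.

In that event, the signs of~$y$ differ from~$\sigma$ in at most $d/16$
coordinates. The expected fraction of wrong signs is thus at most
$3/10+1/16<3/8$. Let $P_\sigma$ be the law of the transcript given~$\sigma$, and
let $\sigma^k$ be $\sigma$ with its $k$-th sign flipped. The probabilities of a
wrong $k$-th sign under $\sigma$ and under~$\sigma^k$ add up to at least one minus
the total variation distance of $P_\sigma$ and $P_{\sigma^k}$. Averaged over
$\sigma$ and~$k$, this distance is therefore at least $1/4$. By Pinsker's and
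Jensen's inequalities, some~$\sigma$ satisfies
\begin{equation}\label{eq:kl}
\sum_{k=1}^d\KL\big(P_\sigma\,\|\,P_{\sigma^k}\big)\geq d/8\enspace.
\end{equation}

\emph{A letter carries little information.} Fix this~$\sigma$, a player~$t$, and
the earlier letters. Let $\pi$ and $\pi_k$ be the laws of the next letter under
$\sigma$ and~$\sigma^k$. Under~$\sigma$, the variables
\[
Z_k=\frac{1-\alpha\sigma_k\xi_{t,k}}{1+\alpha\sigma_k\xi_{t,k}}-1
\]
are independent with mean zero, and they satisfy $|Z_k|\leq4\alpha$ and
$Z_k\geq-2/3$. For a letter~$a$ with $\pi(a)>0$, let $z(a)=\IE[Z\mid a]\in\IR^d$.
Since $1+Z_k$ is the likelihood ratio, $\pi_k(a)=\pi(a)(1+z_k(a))$. For all
$w\in\IR^d$, Jensen's inequality and Hoeffding's lemma give
\[
e^{\ip{w}{z(a)}}\leq\IE\big[e^{\ip{w}{Z}}\big]/\pi(a)\leq e^{8\alpha^2\norm{w}^2}/\pi(a)\enspace.
\]
Choosing $w=z(a)/(16\alpha^2)$ yields $\norm{z(a)}^2\leq32\alpha^2\ln(1/\pi(a))$.
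Bounding the Kullback--Leibler divergence by the $\chi^2$-divergence, we get
\[
\sum_k\KL(\pi\,\|\,\pi_k)\leq\sum_k\sum_a\frac{\pi(a)z_k(a)^2}{1+z_k(a)}
\leq96\alpha^2\sum_a\pi(a)\ln\frac1{\pi(a)}\leq96\alpha^2b\enspace.
\]
By the chain rule, the sum in~\eqref{eq:kl} is at most $96\alpha^2bT$. Hence
$T\geq d/(768\alpha^2b)$, as claimed.
\end{proof}

\section{Conclusion}

For deterministic algorithms in non-split networks, a long message cannot be
replaced by several short ones at a proportional cost. Arbitrary precision in a
time independent of~$n$ requires $d+1$ letters. For fixed~$\eps$, a time
subexponential in~$d$ requires $d\log_2(1/\eps)-O(d)$ bits, and a quantized
MidExtremes matches this length up to $O(d)$ bits. Against an oblivious
adversary, shared coins bring the time down to a polynomial in $d$ and
$\log(1/\eps)$, even with single bits.

Several questions remain. We have not optimized the power of~$d$ in
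Theorem~\ref{thm:onebit}, and a factor of $\log^2(d/\eps)$ separates the bounds
of Theorem~\ref{thm:project}. We do not know whether private coins can replace
shared ones. Finally, all our algorithms terminate. It is open which alphabets
allow the outputs to converge to a common point of the exact convex hull.

\end{document}
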